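# An elementary proof of the oracle property for marker-assisted classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease labels are missing, a large margin classifier can be trained from auxiliary markers by maximizing a penalized pseudo-likelihood. The main asymptotic theorem of Wang et al. (2013) asserts that the fitted linear rule is consistent, selects the correct variables, and has asymptotically normal coefficients. We prove these three conclusions without empirical process theory or an argmax theorem. A one-dimensional integral bound allows the criterion to be expanded at the scale of the estimator's own error, after which one inequality yields both the rate and the limit law. The proof covers all four losses listed by Wang et al.

The theorem also needs a correction. The estimator converges to the maximizer of the population criterion, which the original proof equates with the difference of the class probabilities. We show by example that this identification, and hence the printed statement, is false. Our theorem is stated for the maximizer, with the regularity that the original proof relies on made explicit.

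**Keywords:** Convexity lemma; Fisher consistency; Missing labels; Oracle property; Support vector machine; Variable selection

## 1 Introduction

A sparse classification rule is easier to trust when it is known to find the relevant variables and to estimate their effects with approximately normal errors. Together these guarantees form the oracle property (Fan and Li 2001). Wang et al. (2013), hereafter W13, studied this property when no class label is observed but every subject has markers whose distribution depends on the label. Their Theorem 2 concerns Fisher consistency, and their Theorem 3, our main subject, is the oracle property. Its proof is sketched for the hinge loss. It uses a Donsker condition, a separate rate argument, stochastic differentiability of the empirical process, weak convergence of a local process, and the argmax theorem.

There are two established approaches to estimators defined by nonsmooth criteria. The first controls an empirical process on shrinking neighborhoods (Huber 1967; Pollard 1985; Sherman 1993). Its textbook form, Theorem 5.23 of van der Vaart (1998), rests on a chaining inequality and on a rate theorem proved by peeling. The second approach is much shorter and uses convexity (Haberman 1989; Pollard 1991; Niemiro 1992; Hjort and Pollard 1993; Brunel 2025). For labeled data, penalized support vector machines were treated by Rocha, Wang and Yu (2009), who use convexity, and by Park et al. (2012). These are the two works on which W13 model their proof.

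The convexity approach does not apply directly here, because summing over the missing label destroys concavity of the criterion. Curvature of the wrong sign can be offset by a quadratic term on a neighborhood of radius $O(n^{-1/2})$. But one then has no reason to know that the estimator lies in that neighborhood.

We remove this obstacle by applying the convexity argument on a ball of *random* radius, chosen to contain the estimator. This is justified by the integral bound (A.1), which needs only the variance of a sample mean. That bound, and the convexity property of the pseudo-likelihood in Lemma 2, are the steps we have not seen elsewhere. The other ideas are borrowed. The passage from pointwise to uniform convergence is the convexity lemma of Andersen and Gill (1982) and Pollard (1991). Comparison with the maximizer of a quadratic is as in Pollard (1985) and van der Vaart (1998), and the argument for exact zeros follows Fan and Li (2001). All three are proved below in the form needed.

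Theorems 2 and 3 of W13 cannot be proved literally as printed, since Section 4.1 gives a counterexample to both. Section 3 states corrected versions and lists the differences in hypotheses.

## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{1,-1\}$ be the unobserved label, $X\in\mathbb R^q$ the features, and $Z$ the markers. The first coordinate of $X$ is the constant $1$. Given $D=d$, the markers are independent of $X$ and have a nonsingular normal density $f_d(z;\gamma_0)$. Here $\gamma$ lists the free entries of the two means $\mu_d$ and covariance matrices $\Sigma_d$. The true means differ, and we write $f_d=f_d(\cdot\,;\gamma_0)$.

The data are $n$ independent copies of $(X,Z)$. We write $\mathbf P_n$ for the sample average, $\mathbf P$ for the expectation over one observation, and $|\cdot|$ for the Euclidean norm. An estimate $\hat\gamma$ is obtained by fitting a normal mixture to the markers.

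### 2.2 The penalized pseudo-likelihood

For a margin loss $L$ and $\theta=(\beta,\gamma)$, define

$$\Gamma(\theta)=\log\sum_{d=\pm1}e^{-L(d\beta^TX)}f_d(Z;\gamma),\qquad M(\theta)=\mathbf P\Gamma(\theta),\qquad Q(\beta)=M(\beta,\gamma_0).$$

The estimator $\hat\beta$ is any measurable maximizer, over a set $\mathcal B\subset\mathbb R^q$, of

$$\mathbf P_n\Gamma(\beta,\hat\gamma)-\sum_{k=1}^q p_{nk}(|\beta_k|). \tag{1}$$

This is $n^{-1}\mathcal Q_n$ in the notation of W13, the objective of their pseudo-EM algorithm.

## 3 Theoretical Properties

We begin with the population criterion at a single feature value $x$. Put

$$\eta=\Pr(D=1\mid X=x),\qquad \phi(t)=E\Big[\log\sum_d e^{-L(dt)}f_d(Z)\,\Big|\,X=x\Big],\qquad N(t)=e^{-L(t)}+e^{-L(-t)}.$$

**Theorem 1**—Let $\eta\ne1/2$, and let $L$ be continuous with $L(t)<L(-t)$ for $t>0$.

- **a.** Every maximizer of $\phi-\log N$ over $\mathbb R$ has the sign of $2\eta-1$.
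- **b.** The same holds for $\phi$ if $L$ is the logistic loss $\log(1+e^{-t})$, or if $L$ is the hinge loss $(1-t)_+$ and $\Sigma_1=\Sigma_{-1}$.

Part (a) is what the Fisher consistency argument of W13 establishes, since that argument normalizes the weights and optimizes separately at each $x$. The conclusion need not survive restriction to a compact class of rules.

We now turn to the main theorem. A function $F$ has a *second-order expansion* at $\theta_0$, with Hessian $J=J^T$, if $F(\theta_0+v)=F(\theta_0)+c^Tv+\frac12v^TJv+o(|v|^2)$ for some vector $c$. We use the following conditions.

- **(a.1)** $\mathcal B$ is compact, and $Q$ has a unique maximizer $\beta_0$ on $\mathcal B$. Write $\theta_0=(\beta_0,\gamma_0)$.
- **(a.2)** $\hat\gamma-\gamma_0=\mathbf P_n\xi+o_p(n^{-1/2})$, where $\mathbf P\xi=0$ and $\mathbf P|\xi|^2<\infty$.
- **(a.3)** $L=L_1-L_2$ for convex functions $L_1,L_2$ whose one-sided derivatives are $O\{(1+|t|)^{a-1}\}$, where $a\ge1$ and $E|X|^{2a}<\infty$. Write $U(\theta)=L_2(\beta^TX)+L_2(-\beta^TX)$. For a convex loss take $L_2=0$, so that $U=0$.
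- **(a.4)** Each $p_{nk}$ is nonnegative and continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at zero. For $t>0$,
$$p_{nk}(t)\to0,\qquad \sqrt n\,p'_{nk}(t)\to0,\qquad p''_{nk}(t)\to0,$$
with at least one of the last two limits locally uniform in $t$. For every $c>0$, $\ \sqrt n\inf_{0<t\le c/\sqrt n}p'_{nk}(t)\to\infty$.
- **(a.5)** $\beta_0$ is interior to $\mathcal B$, and $M$ and $\mathbf PU$ have second-order expansions at $\theta_0$. The $\beta\beta$ block of the Hessian of $M$ is $-H$, with $H$ positive definite. Denote its $\beta\gamma$ block by $A$.

Subscripts $(1)$ and $(2)$ will indicate the coordinates where $\beta_0$ is nonzero and zero, respectively.

**Theorem 2**—Under (a.1)–(a.4),

- **a.** $\hat\beta\to_p\beta_0$.

If (a.5) also holds, then

- **b.** with probability tending to one, $\operatorname{sign}(\hat\beta_k)=\operatorname{sign}(\beta_{0k})$ for every $k$, where $\operatorname{sign}(0)=0$;
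- **c.** $\sqrt n(\hat\beta-\beta_0)_{(1)}\to_d N\big(0,\;H_{(11)}^{-1}V_{(11)}H_{(11)}^{-1}\big)$.

Here $V=\operatorname{Var}(\dot\Gamma+A\xi)$ and $\dot\Gamma=\nabla_\beta\Gamma(\theta_0)$, a gradient that exists almost surely.

The proofs are in the appendix. If the intercept is unpenalized, the same proof applies after placing it in block $(1)$, with no sign claim for it when it is zero.

The hypotheses compare with those of W13 as follows.

*The target.* Condition (a.1) is their (c.1) and (c.4). Their proof treats the true coefficient vector as the maximizer of $Q$, and we take this as the definition of $\beta_0$. Condition (a.2) is the usual expansion of the mixture estimator under the standard assumptions they invoke. Their Donsker condition (c.3) is not used.

*The loss.* Condition (a.3) covers the hinge and logistic losses with $a=1$, and the losses $(1-t)_+^a$. It also covers the nonconvex $\psi$-loss $2(1-t)_+-2(-t)_+$ with $a=1$. W13 do not list a moment condition. For the hinge loss ours is $E|X|^2<\infty$, as in Rocha et al. (2009).

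*The penalty.* The three limits involving derivatives are those of W13. Their (c.2) prints $o(n)$ for the size of the penalty, but on the scale of (1) their consistency proof uses $o(1)$. Their Taylor expansion of the penalty likewise uses local uniformity. This is automatic for concave penalties such as SCAD, because $p'_{nk}$ is then monotone.

*The local expansion.* Condition (a.5) is absent from their statement but used in their proof, which expands $M$ at a stationary point, assumes quadratic decay, and inverts the Hessian. They attribute the decay to uniqueness of the maximum. Uniqueness alone does not give quadratic decay, so we state it as a hypothesis.

Given (a.5), no density assumption is needed. The next result shows how a smooth density supplies the required expansions.

**Proposition 1**—Assume (a.3), and suppose that some nonconstant feature has a nonzero coefficient in $\beta_0$. Suppose that, given $D=d$, the nonconstant features have a continuously differentiable Lebesgue density $\rho_d$, with $\rho_d+|\nabla\rho_d|=O(|x|^{-b})$ for some $b>q+a$. Then $M$ and $\mathbf PU$ are twice continuously differentiable near $\theta_0$.

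## 4 Examples

### 4.1 A counterexample to the printed statements

In W13 the true rule is $g_0(x)=2\Pr(D=1\mid X=x)-1$. Let $X=(1,T)$, where $T$ has a smooth density that is positive exactly on $(-1,1)$. Take

$$\Pr(D=1\mid X)=\tfrac12+\tfrac T4,\qquad Z\mid D\sim N(D,1).$$

Use the hinge loss and the SCAD penalty with $\lambda_n=n^{-1/4}$. Then $g_0$ is linear, with coefficient vector $\beta^\circ=(0,1/2)$.

On the open set $O=\{|\beta_1|+|\beta_2|<1\}$ we have $|\beta^TX|<1$, so

$$Q(\beta)=-1+E\log\{e^{\beta^TX}f_1(Z)+e^{-\beta^TX}f_{-1}(Z)\}.$$

This function is strictly convex. Hence $\beta^\circ$ does not maximize $Q$ over any set that contains it as an interior point.

The set $\{\beta\in O:Q(\beta)>Q(\beta^\circ)\}$ is thus open and nonempty. Choose in it a point $\beta^*$ that differs from $\beta^\circ$ in both coordinates. Choose also a closed ball in $O$, centered at $\beta^\circ$, on which $Q<Q(\beta^*)$. Let $\mathcal B$ be the convex hull of this ball and $\beta^*$. By convexity, $\beta^*$ is the unique maximizer of $Q$ on $\mathcal B$.

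All hypotheses of W13 now hold, with their rank condition read as nonsingularity of $EXX^T$. In particular, a square integrable class that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant, is Donsker (van der Vaart 1998, Example 19.7). Yet Theorem 2(a) gives $\hat\beta\to_p\beta^*$, so all three conclusions of their Theorem 3 fail for $\beta^\circ$. Their Theorem 2 fails too, because $\beta^{*T}X$ has constant sign near $T=0$, where $g_0$ changes sign.

### 4.2 A logistic model

Let $L$ be the logistic loss, and suppose that $\operatorname{logit}\Pr(D=1\mid X)=\beta^{*T}X$. Assume that $\beta^*$ is interior to the compact set $\mathcal B$ and that $EXX^T$ is finite and nonsingular. Then $\Gamma$ is the conditional log-likelihood of $Z$ given $X$, and Jensen's inequality gives (a.1) with $\beta_0=\beta^*$. Differentiating twice under the expectation gives

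$$H=E\{\operatorname{Var}(w\mid X)XX^T\},\qquad w=\Pr(D=1\mid X,Z).$$

This is positive definite because $f_1\neq f_{-1}$. Thus (a.5) holds for discrete as well as continuous features, and the limiting rule in Theorem 2 is the Bayes rule.

## 5 Discussion

The only limit theorems used for Theorem 2 are the law of large numbers and the multivariate central limit theorem. The bound (A.1) and convexity take the place of chaining and peeling. Convexity also gives the Lipschitz bound that forces exact zeros, so stochastic differentiability need not be verified separately. Because the ball is chosen to contain the estimator, the result applies to every global maximizer of (1), and not only to some local maximizer near $\beta_0$.

As in W13, the dimension is fixed, and we do not claim that the pseudo-EM iterations find a global maximizer. Whether $\beta_0$ defines the Bayes rule is a separate question, whose answer depends on the loss and on the class of rules.

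## APPENDIX

### Proof of Theorem 1

By symmetry, assume $\eta>1/2$. Put $\kappa_y=yf_1+(1-y)f_{-1}$. The function $y\mapsto\int\kappa_\eta\log\kappa_y$ is strictly concave and, by Jensen's inequality, largest at $\eta$. It is therefore strictly increasing on $[0,\eta]$. Its value at $y(t)=e^{-L(t)}/N(t)$ is $\phi(t)-\log N(t)$. Since $y(t)-1/2$ is continuous and has the sign of $t$, a small positive $t$ beats every $t\le0$. This proves (a). It also proves the logistic case of (b), where $N=1$.

For the hinge loss and $t>0$, let

$$\Lambda=\log\frac{e^{-L(t)}f_1+e^{-L(-t)}f_{-1}}{e^{-L(-t)}f_1+e^{-L(t)}f_{-1}},$$

a bounded function with the sign of $f_1-f_{-1}$. With equal covariances, the reflection $z\mapsto\mu_1+\mu_{-1}-z$ exchanges $f_1$ and $f_{-1}$, so $\int(f_1+f_{-1})\Lambda=0$. Hence

$$\phi(t)-\phi(-t)=\int\kappa_\eta\Lambda=(\eta-\tfrac12)\int(f_1-f_{-1})\Lambda>0.$$

No negative number is therefore a maximizer. Neither is zero, because $\phi$ is strictly convex on $[-1,1]$. ∎

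### Proof of Theorem 2

We use the following *net argument* twice. Suppose that random functions on a fixed compact subset of a Euclidean space tend to zero in probability at each point, and have Lipschitz constants that are $O_p(1)$. Then they tend to zero uniformly, in probability. Indeed, the supremum norm is at most the maximum over a finite $\varepsilon$-net plus $\varepsilon$ times the Lipschitz constant.

**Lemma 1**—For $\theta$ in an open convex neighborhood $\Theta$ of $\theta_0$, let $m(\theta)$ be an integrable function of one observation. Suppose that $m$ is $K$-Lipschitz and $m(\theta)+K^2|\theta|^2$ is convex, where $\mathbf PK^2<\infty$. Suppose also that $\mathbf Pm$ has a second-order expansion at $\theta_0$ with Hessian $J$. Then $\dot m=\nabla m(\theta_0)$ exists almost surely, and $\mathbf P\dot m=\nabla\mathbf Pm(\theta_0)$. Put

$$R_n(v)=\mathbf P_n\{m(\theta_0+v)-m(\theta_0)-\dot m^Tv\}-\tfrac12v^TJv.$$

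For any random $s_n\ge n^{-1/2}$ with $s_n\to_p0$, the function $R_n$ has supremum norm $o_p(s_n^2)$ and Lipschitz constant $O_p(s_n)$ on the ball $|v|\le s_n$.

*Proof.* In each coordinate, the right derivative of $m$ at $\theta_0$ minus the left derivative is nonnegative, by convexity. This difference has mean zero, by dominated convergence and differentiability of $\mathbf Pm$. Thus all partial derivatives exist almost surely, and their means are those of $\mathbf Pm$. A convex function that has all its partial derivatives at a point is differentiable there (Rockafellar 1970, Theorem 25.2), which gives the first assertion.

Fix a vector $u$, and take $\delta>0$ with $\theta_0+\delta u\in\Theta$. For $0\le t\le\delta$ put

$$r(t)=m(\theta_0+tu)-m(\theta_0)-t\,\dot m^Tu.$$

Its right derivative satisfies $|r'(t)|\le2K|u|$. Also $r'(t)\to0$ as $t\downarrow0$, since right derivatives of convex functions are right-continuous. Hence $\sigma(t)=\{\mathbf Pr'(t)^2\}^{1/2}$ is bounded and tends to zero as $t\downarrow0$.

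Now $r(s)=\int_0^sr'(t)\,dt$, and $n^{-1}+t^2\le2s^2$ whenever $t\le s$ and $s\ge n^{-1/2}$. Using $E|(\mathbf P_n-\mathbf P)r'(t)|\le\sigma(t)/\sqrt n$, we obtain

$$E\sup_{n^{-1/2}\le s\le\delta}\frac{|(\mathbf P_n-\mathbf P)r(s)|}{s^2}\;\le\;2\int_0^\delta\frac{E|(\mathbf P_n-\mathbf P)r'(t)|}{n^{-1}+t^2}\,dt\;\le\;2\int_0^{\delta\sqrt n}\frac{\sigma(y/\sqrt n)}{1+y^2}\,dy. \tag{A.1}$$

The last integral tends to zero by dominated convergence. Since $\mathbf Pr(s)=\frac12s^2u^TJu+o(s^2)$, it follows that

$$F_n(u):=s_n^{-2}R_n(s_nu)\to_p0\qquad\text{for each fixed }u.$$

With probability tending to one, $F_n$ is defined on the cube $\max_j|u_j|\le2$. Put $c_n=\mathbf P_nK^2+\|J\|=O_p(1)$. The function $F_n(u)+c_n|u|^2$ is convex, and its value and gradient vanish at zero. On the cube it therefore lies between zero and its largest value at a vertex, which is $O_p(1)$.

A convex function with values in $[0,c]$ on this cube is $c$-Lipschitz on the unit ball, as one sees by extending a chord by one unit and comparing slopes. So $F_n$ has Lipschitz constant $O_p(1)$ on the unit ball. By the net argument it tends to zero uniformly there. Rescaling gives both claims about $R_n$. ∎

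From now on, let $\Theta$ be the product of an open ball containing $\mathcal B$ and a small open ball about $\gamma_0$, on whose closure both covariance matrices are positive definite.

**Lemma 2**—Under (a.3), there is a $K$ with $\mathbf PK^2<\infty$ such that, on $\Theta$, both $\Gamma$ and $U$ are $K/2$-Lipschitz and $U-\Gamma+K^2|\theta|^2$ is convex.

*Proof.* Write $\Gamma=\log\sum_de^{\ell_d}$, where $\ell_d(\theta)=\log f_d(Z;\gamma)-L(d\beta^TX)$. Take $K=C(1+|X|^a+|Z|^2)$. For large $C$, the functions $\ell_d$ and $U$ are bounded by $K$ and are $K/2$-Lipschitz, and the Hessian of $\log f_d$ in $\gamma$ has norm at most $K^2$. Then $\Gamma$ is also integrable and $K/2$-Lipschitz.

Fix $\bar\theta\in\Theta$. Put $w_d=e^{\ell_d(\bar\theta)-\Gamma(\bar\theta)}$ and $y_d=\ell_d(\theta)-\ell_d(\bar\theta)$, and note that the $w_d$ sum to one. The second derivative of $t\mapsto\log\sum_dw_de^{ty_d}$ is the variance of a variable with values $y_1$ and $y_{-1}$, as in Hoeffding (1963). It is thus at most $(y_1-y_{-1})^2\le K^2|\theta-\bar\theta|^2$. Taylor's theorem gives

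$$\Gamma(\theta)-\Gamma(\bar\theta)\le\sum_dw_dy_d+\tfrac12K^2|\theta-\bar\theta|^2.$$

Equivalently,

$$U(\theta)-\Gamma(\theta)+K^2|\theta|^2\;\ge\;\sum_dw_d\big\{U(\theta)-\ell_d(\theta)+\tfrac12K^2|\theta|^2\big\}+\text{an affine function of }\theta,$$

with equality at $\bar\theta$. The expression in braces equals

$$L_1(d\beta^TX)+L_2(-d\beta^TX)+\big\{\tfrac12K^2|\theta|^2-\log f_d(Z;\gamma)\big\},$$

which is convex. Since $\bar\theta$ is arbitrary, $U-\Gamma+K^2|\theta|^2$ is a supremum of convex functions. ∎

**Consistency.** Let $\Delta_n(\beta)=\mathbf P_n\Gamma(\beta,\hat\gamma)-Q(\beta)$. Replacing $\hat\gamma$ by $\gamma_0$ changes this by at most $|\hat\gamma-\gamma_0|\,\mathbf P_nK$, so the law of large numbers gives $\Delta_n(\beta)\to_p0$ for each $\beta$. The Lipschitz constant of $\Delta_n$ is at most $\mathbf P_nK+\mathbf PK$. By the definition of $\hat\beta$ and the net argument,

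$$0\le Q(\beta_0)-Q(\hat\beta)\le2\sup_{\mathcal B}|\Delta_n|+\sum_kp_{nk}(|\beta_{0k}|)\to_p0.$$

Continuity of $Q$ and (a.1) give (a).

**The basic inequality.** Assume (a.5). By Lemma 2, Lemma 1 applies to $U$ and to $U-\Gamma$. Subtracting, its conclusions hold for $m=\Gamma$. In particular $\mathbf P\dot\Gamma=\nabla Q(\beta_0)=0$. By (a.2) and the central limit theorem,

$$S_n:=\mathbf P_n\dot\Gamma+A(\hat\gamma-\gamma_0)\qquad\text{satisfies}\qquad\sqrt n\,S_n\to_dN(0,V).$$

Put $\hat h=\hat\beta-\beta_0$, and define $\tilde h$ by $\tilde h_{(1)}=H_{(11)}^{-1}S_{n(1)}$ and $\tilde h_{(2)}=0$. Note that $S_n^Th=\tilde h^THh$ whenever $h_{(2)}=0$. Choose the random radius

$$s_n=n^{-1/2}+|\hat h|+|\tilde h|+|\hat\gamma-\gamma_0|=|\hat h|+O_p(n^{-1/2}),$$

which tends to zero in probability by (a). For $|h|\le|\hat h|+|\tilde h|$,

$$\mathbf P_n\{\Gamma(\beta_0+h,\hat\gamma)-\Gamma(\beta_0,\hat\gamma)\}=S_n^Th-\tfrac12h^THh+R_n(h,\hat\gamma-\gamma_0)-R_n(0,\hat\gamma-\gamma_0), \tag{A.2}$$

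and both remainders are uniformly $o_p(s_n^2)$. With probability tending to one, all these points $\beta_0+h$ lie in $\mathcal B$.

Over the same range of $h$, Taylor's theorem and (a.4) show that the penalty on block $(1)$ varies by $o_p(n^{-1/2}s_n+s_n^2)=o_p(s_n^2)$. The penalty on block $(2)$ is nonnegative at $\hat h$ and zero at $\tilde h$. Comparing (1) at $\hat\beta$ and at $\beta_0+\tilde h$ therefore gives

$$S_n^T\hat h-\tfrac12\hat h^TH\hat h\;\ge\;\tfrac12\tilde h^TH\tilde h-o_p(s_n^2). \tag{A.3}$$

Let $2c>0$ be the smallest eigenvalue of $H$. Since $s_n^2\le2|\hat h|^2+O_p(n^{-1})$, inequality (A.3) implies

$$\{c-o_p(1)\}|\hat h|^2\le|S_n|\,|\hat h|+o_p(n^{-1}).$$

Hence $\hat h$ and $s_n$ are $O_p(n^{-1/2})$.

**Selection.** By Lemma 1, the function of $h$ in (A.2) now has Lipschitz constant $O_p(n^{-1/2})$. Put $\tau_n=\min_{k\in(2)}\inf_{0<t\le s_n}p'_{nk}(t)$, so that $\sqrt n\,\tau_n\to_p\infty$ by (a.4). The mean value theorem, followed by comparison of (1) at $\hat\beta$ and at $(\hat\beta_{(1)},0)$, gives

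$$\tau_n\sum_{k\in(2)}|\hat\beta_k|\;\le\;\sum_{k\in(2)}p_{nk}(|\hat\beta_k|)\;\le\;O_p(n^{-1/2})\sum_{k\in(2)}|\hat\beta_k|.$$

Thus $\hat\beta_{(2)}=0$ with probability tending to one. Consistency gives the signs in block $(1)$, which proves (b).

**Normality.** When $\hat h_{(2)}=0$ we have $S_n^T\hat h=\tilde h^TH\hat h$, and (A.3) becomes

$$\tfrac12(\hat h-\tilde h)^TH(\hat h-\tilde h)\le o_p(n^{-1}).$$

Therefore $\sqrt n\,\hat h_{(1)}=H_{(11)}^{-1}\sqrt n\,S_{n(1)}+o_p(1)$, which proves (c). ∎

### Proof of Proposition 1

Let $j$ index a nonconstant feature with $\beta_{0j}\ne0$, and write $\Gamma(\theta)=G(\beta^TX,Z;\gamma)$. For $\beta$ near $\beta_0$ the variable $\beta^TX$ has no atoms, while $L$ is differentiable outside a countable set. Dominated convergence and conditional independence give

$$\nabla M(\theta)=\sum_d\Pr(D=d)\iint\big(x\,\partial_tG,\ \nabla_\gamma G\big)(\beta^Tx,z;\gamma)\,\rho_d(x)f_d(z)\,dx\,dz,$$

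where $dx$ runs over the $q-1$ nonconstant coordinates.

Replace the variable of integration $x_j$ by $t=\beta^Tx$. Then $\beta$ enters only through $x_j=(t-\sum_{l\ne j}\beta_lx_l)/\beta_j$ and the Jacobian $1/|\beta_j|$. The new integrand is continuously differentiable in $\theta$. Near $\theta_0$, its derivative is bounded by $|x|^{a+1}(\rho_d+|\nabla\rho_d|)f_d(z)$ times a polynomial in $|z|$.

Uniformly near $\beta_0$, the norm $|x|$ is comparable to $|t|+\sum_{l\ne j}|x_l|$, a sum that includes the constant coordinate. Since $b-a-1>q-1$, the derivative has an integrable bound that does not depend on $\theta$. So $\nabla M$ is continuously differentiable. The same argument with $G=L_2(t)+L_2(-t)$ treats $\mathbf PU$. ∎
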